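# Minimax Prediction Intervals for Sparse Regression via Debiased Conformal Block Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** A valid prediction interval is efficient when its length is close to that of the oracle interval. For debiased conformal threshold ridge regression, Wu et al. bound the difference by the first-order prediction error, under moment and coefficient-separation conditions. We determine the minimax difference, including its constant. With $s$ active variables among $p$, it is $\{2+o(1)\}\kappa s\log(p/s)/(n\mathcal I)$, where $\mathcal I$ is the Fisher information of the error law and $\kappa$ is its score at the oracle quantile. A conformal interval attains this value without knowing the error law, and without error moments or separation. For well-conditioned correlated designs, it runs in polynomial time if the covariance is estimable in operator norm, or if the design is Gaussian and $s^2\log^3p=o(n)$. A low-degree calculation indicates that the last condition is sharp up to subpolynomial factors.

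*Key words and phrases:* Conformal prediction, debiasing, high-dimensional regression, minimax constant, thresholding.

## 1 Introduction

Split conformal prediction gives finite-sample coverage for any regression fit, but the length of the interval depends on the fit. Consider i.i.d. observations
$$Y_i=X_i^\top\beta+\epsilon_i,\quad i=1,\dots,n+1,\qquad \beta\in\Theta_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\}.$$
Let $q$ be the $(1-\alpha)$-quantile of $|\epsilon|$. The oracle interval is $C_o^*(x)=[x^\top\beta\pm q]$.

Building on Shao and Deng (2012) and Zhang and Politis (2022), Wu et al. (in press) conformalize a debiased threshold ridge estimator. Their Theorem 3 states that its width is $2q+O_p(n^{-\eta})$ when the smallest positive singular value of the training design is $\Omega(n^\eta)$. Their Theorem 4 gives an $o_p(1)$ symmetric difference from $C_o^*$. Both require polynomial dimension, sufficiently many error moments, and a gap between large and small coefficients.

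For smooth symmetric errors, Lei et al. (2018) show that the excess length is of second order in the prediction error, and Das et al. (2026) expand its expectation for a given predictor. Le Bars and Humbert (2025) and Yao et al. (2025) give finite-sample efficiency bounds. Lei and Wasserman (2014) and Ohn (2026) obtain nonparametric minimax rates. These results do not identify the shortest achievable length in sparse regression. For point estimation, the constant $2\sigma^2s\log(p/s)/n$ is known for isotropic Gaussian designs with Gaussian errors (Su and Candès, 2016; Guo et al., 2024). Under correlation, the Lasso necessarily pays a factor governed by the compatibility constant (Bellec, 2018).

We find the exact first-order minimax excess length over all valid prediction sets. Our main result is that a polynomial-time procedure attains it, with no loss from correlation or from ignorance of the error law. The key observation is that, after a mild screening, the Gram matrix is approximately block diagonal plus a matrix of rank $O(s)$. Those $O(s)$ directions can be estimated without a logarithmic price, and the blocks can be thresholded as if they were orthogonal.

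Sections 2–4 give the assumptions, the method and the results. Sections 5 and 6 contain the proofs.

## 2 Assumptions for Theorems

Write
$$\Sigma=\mathbb EXX^\top,\qquad \|u\|_\Sigma^2=u^\top\Sigma u,\qquad L=\log(p/s),\qquad r^2=sL/n.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $|\cdot|$ cardinality or Lebesgue measure. The level $\alpha$, the error density $f$ with distribution function $F$, and a constant $K\ge2$ are fixed. Positive constants $c,C$ depend only on these.

**A1** The error $\epsilon$ is independent of $X$, and $\|X^\top u\|_{\psi_2}\le K\|u\|_\Sigma$ for all $u$.

**A2** The density $f$ is positive, even, nonincreasing on $[0,\infty)$ and locally absolutely continuous. It is twice continuously differentiable near $q$, with $f'(q)<0$. The score $\psi_f=-f'/f$ satisfies $\mathbb E\psi_f(\epsilon+t)^2\le Ce^{C|t|}$ for all $t$, and $\mathbb E\{\psi_f(\epsilon+t)-\psi_f(\epsilon)\}^2\to0$ as $t\to0$.

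**A3** $L\to\infty$ and $r\to0$.

Put $\mathcal I=\mathbb E\psi_f(\epsilon)^2$ and $\kappa=\psi_f(q)$.

The method uses a slowly growing integer $b\to\infty$. A sequence is *negligible* if it is $O(b^{-k})$ for every $k$. We choose $b$ so that $1/L$ and $r$ are negligible, which holds whenever $b\le\log\min(L,1/r)$. Put $m=\lfloor n/b\rfloor$, and let $\widehat\Sigma$ be the empirical second-moment matrix of $m$ covariate vectors. The polynomial-time result needs three further conditions.

**B1** The eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**B2** $\log p\le KL$.

**B3** One of the following holds.

- (a) A symmetric estimator $\widetilde\Sigma$, based on $m$ observations or on independent external data, has $\mathbb E\min(1,\|\widetilde\Sigma-\Sigma\|)$ negligible.
- (b) $X\sim\mathcal N(0,\Sigma)$ and $s^2\log^3p/n$ is negligible. In this case $\widetilde\Sigma$ is any symmetric matrix with eigenvalues in $[1/(2K),2K]$ and $\|\widetilde\Sigma-\widehat\Sigma\|_{\max}\le b\sqrt{\log p/m}$.

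Assumption A2 covers the normal, Laplace, logistic, Student and Cauchy laws. Assumption B1 allows correlations that do not vanish, and B2 says that $s\le p^{1-1/K}$. If $p=o(n)$ and $b\le\log(n/p)$, the ridge matrix $\widehat\Sigma+h_n\mathbf I$ satisfies B3(a) for any negligible $h_n$. For $p\gg n$ and sufficiently sparse $\Sigma$, one can use covariance thresholding (Bickel and Levina, 2008). Assumption B3(b) requires no structure beyond B1, and it holds for slowly growing $b$ whenever the design is Gaussian and $s^2\log^3p=o(n)$.

## 3 Methodology

Split the $n$ observations into $\mathcal D_1,\dots,\mathcal D_5$ of size $m$ each, a calibration set of size $n_{\rm cal}\in[m,n/2]$, and a main set $\mathcal D_0$ of size $N=n-5m-n_{\rm cal}$. The set $\mathcal D_3$ is used for $\widetilde\Sigma$.

**Step 1: Pilot fit.** Minimize $m^{-1}\sum_{\mathcal D_1}|Y_i-X_i^\top\theta|+b\sqrt{L/m}\,\|\theta\|_1$. Keep the $s$ coordinates of largest magnitude to obtain $\widetilde\beta$. Put $R_i=Y_i-X_i^\top\widetilde\beta$.

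**Step 2: Score estimation.** Fix, once and for all, a sequence of odd, compactly supported $C^2$ splines that approximates every odd, compactly supported continuous function uniformly. Among its first $b$ members, consider those with $|\psi|,|\psi'|,|\psi''|\le b$. Select the $\psi$ minimizing $\sum_{\mathcal D_2}(\psi^2-2\psi')(R_i)$, and set
$$\varphi=\frac{\psi}{\max\{m^{-1}\sum_{\mathcal D_2}\psi'(R_i),\,1/b\}},\qquad \widehat v=\frac1m\sum_{\mathcal D_2}\varphi(R_i)^2+\frac1b,\qquad g_k=\frac1{|\mathcal D_k|}\sum_{\mathcal D_k}X_i\varphi(R_i).$$

**Step 3: Debiasing and screening.** Let $a=b^{-2}\sqrt{L/n}$. Take $\lambda=0$ under B3(a) and $\lambda=a$ under B3(b). Define
$$z(g)=\arg\min_x\{\tfrac12x^\top\widetilde\Sigma x-g^\top x+\lambda\|x\|_1\},\qquad A=\{j:|z_j(g_4)|>a\}.$$

**Step 4: Splitting the Gram matrix.** Join distinct $j,k$ when $|\widetilde\Sigma_{jk}|>L^{-2}$. The connected components $G$ of the graph induced on $A$ are called *blocks*. Let $D$ be the block-diagonal matrix with blocks $D_G=\widetilde\Sigma_{GG}$, and let $H=\widetilde\Sigma_{AA}-D$. Let $\Pi$ project onto the eigenvectors of $H$ whose eigenvalues exceed $L^{-1/2}$ in absolute value. Put $z'=(\widetilde\Sigma_{AA})^{-1}(g_5)_A$.

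**Step 5: Block thresholding.** Put $y=D^{-1/2}\{(g_0)_A-H\Pi z'\}$ and $t_*^2=2\widehat vL/N$. Retain $G$ if it meets $\operatorname{supp}\widetilde\beta$ or if $\|y_G\|>t_*$. Set $d^\circ_G=D_G^{-1/2}y_G$ on retained blocks and $d_G^\circ=0$ elsewhere.

**Step 6: Low-rank correction.** Let $\widehat d$ minimize $\|d-d^\circ\|_D$ subject to $\Pi d=\Pi z'$, and extend it by zero outside $A$. Reset $\widehat d=0$ if $\|\widehat d\|>b^3r$ or if an earlier step is undefined. Put $\widehat\beta=\widetilde\beta+\widehat d$.

**Step 7: Calibration.** Let $\widehat q$ be the $\lceil(1-\alpha)(n_{\rm cal}+1)\rceil$-th smallest calibration score $|Y_i-X_i^\top\widehat\beta|$, or $\infty$ if this rank exceeds $n_{\rm cal}$. Report $\widehat C(x)=[x^\top\widehat\beta\pm\widehat q]$.

The procedure uses a linear program, a convex quadratic program, linear algebra and, under B3(b), a semidefinite feasibility problem. It therefore runs in polynomial time.

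Step 2 follows adaptive estimation (Bickel, 1982) and score matching (Hyvärinen, 2005; Feng et al., 2024). Screening and then treating graph components separately is an idea of Jin et al. (2014), who study variable selection with sparse Gram matrices. The corrections involving $\Pi$ are what allow dense correlation here.

## 4 Theoretical Results

### 4.1 Coverage

The first result is the standard conformal guarantee.

**Theorem 1.** *If the $n+1$ observations are exchangeable, then $\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\}\ge1-\alpha$.*

### 4.2 Efficiency

Call a data-dependent set $\mathcal C$ *valid* if its coverage is at least $1-\alpha$ for every $\beta\in\Theta_s$. Its excess length is
$$\mathcal E_\beta(\mathcal C)=\mathbb E_\beta\{|\mathcal C(X_{n+1})|\wedge n\}-2q.$$
The cap at $n$ keeps the expectation finite for errors without moments. The lower bound also holds without it.

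**Theorem 2.** *Under A1–A3 and B1, every valid $\mathcal C$, even one that uses $f$ and the law of $X$, satisfies*
$$\sup_{\beta\in\Theta_s}\mathcal E_\beta(\mathcal C)\ge\{2-o(1)\}\frac{\kappa\,s\log(p/s)}{\mathcal I\,n}.$$

**Theorem 3.** *Under A1–A3 and B1–B3, the interval of Section 3 satisfies*
$$\sup_{\beta\in\Theta_s}\mathcal E_\beta(\widehat C)\le\{2+o(1)\}\frac{\kappa\,s\log(p/s)}{\mathcal I\,(n-n_{\rm cal})}.$$
*In particular, it is asymptotically minimax when $n_{\rm cal}=m$. Moreover, uniformly over $\Theta_s$,*
$$|\widehat C(X_{n+1})|-2q=O_p(r^2+n_{\rm cal}^{-1/2}),\qquad |\widehat C(X_{n+1})\,\triangle\,C_o^*(X_{n+1})|=O_p(r).$$

**Theorem 4.** *Under A1–A3 alone, there is a split conformal interval, not computed in polynomial time, that satisfies the bounds of Theorem 3. It uses neither $f$ nor $\Sigma$, and $\Sigma$ may be singular.*

For normal errors, the minimax expected length is thus $2q[1+\{1+o(1)\}s\log(p/s)/n]$.

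To compare rates with Wu et al., suppose that their training design has full column rank and that $s$ coefficients exceed their threshold. Their singular-value and row-norm conditions give $sn^{2\eta}=O(n)$, by taking the trace of the Gram matrix of those columns. For polynomial $p$, our expected excess length is then $O(n^{-2\eta}\log n)$. With $n_{\rm cal}=\lfloor n/2\rfloor$, the realized excess is $O_p(n^{-2\eta}\log n+n^{-1/2})$. This is of smaller order than $n^{-\eta}$ for every $\eta<1/2$, and of the same order at $\eta=1/2$.

The two sets of hypotheses are not nested. We remove the conditions on error moments, coefficient separation, signal size and polynomial dimension, and Theorem 4 removes the singular-value condition. We assume sub-Gaussian covariates, the smoothness in A2, and exact sparsity with a known bound $s$. The tuning is asymptotic, and we make no claim about small samples.

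### 4.3 A computational barrier

The next result concerns the restriction on $s$ in B3(b). It adapts the negative-spike constructions of Buhai et al. (2024) and Kelner et al. (2024).

Let $f$ be standard normal and $\nu=Kr^2/24$. Define two laws for $2n$ observations.

- Under $\mathsf P$, draw $u$ uniformly among vectors with $s$ entries equal to $s^{-1/2}$ and the rest zero. Then sample from the model with $X\sim\mathcal N(0,\mathbf I-(1-1/K)uu^\top)$ and $\beta=\sqrt{K\nu}\,u$. These models satisfy A1 and B1.
- Under $\mathsf Q$, $X\sim\mathcal N(0,\mathbf I)$ and $Y\sim\mathcal N(0,1+\nu)$ are independent.

**Proposition 1.** *Suppose that $p\ge n^3$, $s\ge\sqrt n$ and $r\to0$.*

*(i) Any method with coverage at least $1-\alpha$ and excess length at most $K\kappa r^2/720$ in each model above yields a test of $\mathsf P$ against $\mathsf Q$ with total error at most $1/10+o(1)$. The test uses one fit and $n$ evaluations.*

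*(ii) Uniformly over polynomials $g$ of degree at most $s^2/n$, $(\mathbb E_{\mathsf P}g-\mathbb E_{\mathsf Q}g)^2\le o(1)\operatorname{Var}_{\mathsf Q}g$.*

For $s\ge n^{1/2+c}$, the low-degree heuristic (Kunisky et al., 2019) therefore predicts that polynomial-time intervals lose a factor of order $K$ relative to Theorem 4. This is evidence of hardness and not a proof of it.

## 5 Lemmas and Proofs

Assumptions A1–A3 are in force, $n$ is large, and all bounds are uniform in $\beta$. The symbol $\omega$ denotes a deterministic negligible sequence that may change between occurrences. Positive powers of $\omega$ remain negligible after multiplication by any fixed power of $b$. *With high probability* (w.h.p.) means with probability at least $1-\omega$.

Lemma 1 is a version of the expansions in Lei et al. (2018) and Das et al. (2026).

**Lemma 1.** *Condition on the training data and let $\delta=\|\widehat\beta-\beta\|_\Sigma$. There is $c_0\in(0,1)$ such that, if $\delta\le c_0$,*
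$$\mathbb E(2\widehat q\wedge n)=2q+\kappa\delta^2+O(\delta^3+n_{\rm cal}^{-1}),\qquad \widehat q-q=O_p(\delta^2+n_{\rm cal}^{-1/2}).$$

*Proof.* For $t$ near $q$ and every real $x$,
$$|F(t+x)+F(t-x)-2F(t)-f'(t)x^2|\le C|x|^3.\tag{5.1}$$
This is Taylor's theorem for small $x$ and follows from boundedness otherwise. Put $V=X^\top(\widehat\beta-\beta)$. The scores have the continuous, strictly increasing distribution function $F_1(t)=\mathbb E\{F(t+V)+F(t-V)\}-1$. Near $q$,
$$F_1(t)=1-\alpha+2f(q)(t-q)+f'(q)\delta^2+O\{(t-q)^2+\delta^3\}.$$

Let $U=F_1(\widehat q)-(1-\alpha)$. Since $F_1(\widehat q)$ is a uniform order statistic, $\mathbb EU$ and $\mathbb EU^2$ are $O(1/n_{\rm cal})$. For a small constant $c_1$, the DKW inequality gives $\mathbb P(|U|>c_1)\le2e^{-cn_{\rm cal}}$. If $|U|\le c_1$, monotonicity places $\widehat q$ near $q$, so $|\widehat q-q|\le C(|U|+\delta^2)$. Substituting this back gives
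$$2(\widehat q-q)=U/f(q)+\kappa\delta^2+O(U^2+\delta^3).$$
The remaining event contributes $O(ne^{-cn_{\rm cal}})=o(1/n)$ to the expectation. □

**Lemma 2.** *Let $V$ have variance $\nu$ and a finite third moment. Put $h(y)=\mathbb Ef(y-V)$ and $\tau=2qf(q)-(1-\alpha)$. Every measurable $B\subset\mathbb R$ satisfies*
$$\min\{f(q)|B|,1\}-\int_Bh\ \ge\ \tau+|f'(q)|\nu-C\,\mathbb E|V-\mathbb EV|^3.$$

*Proof.* By translation, assume $\mathbb EV=0$. The left side is at least $-\int\{h-f(q)\}_+\ge-1$. Since $\mathbb E|V|^3\ge\nu^{3/2}$, enlarging $C$ handles every $\nu$ above a fixed positive constant.

Suppose $\nu$ is small. Then $\|h-f\|_\infty$ is small, by uniform continuity of $f$. Hence $h-f(q)$ and $f-f(q)$ have the same sign outside fixed neighborhoods of $\pm q$. Inside these neighborhoods, $|h-f|\le C\nu$ and $|f(y)-f(q)|\ge c\big||y|-q\big|$. The signs therefore differ only on a set of length $O(\nu)$, on which $|h-f(q)|\le C\nu$. By (5.1),
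$$\int\{h-f(q)\}_+\le\int_{-q}^q\{h-f(q)\}+C\nu^2\le-\tau+f'(q)\nu+C\mathbb E|V|^3.\qquad\square$$

From now on, $\Delta=\beta-\widetilde\beta$. This vector is $2s$-sparse.

**Lemma 3.** *Under B1, $\mathbb P(\|\Delta\|_\Sigma>t)\le2e^{-cmt^2}$ for $b^2r\le t\le1$. The same bound holds without B1 if $\widetilde\beta$ instead minimizes $\sum_{\mathcal D_1}|Y_i-X_i^\top\theta|$ over $\Theta_s$.*

*Proof.* Let $\ell(u)=m^{-1}\sum_{\mathcal D_1}(|\epsilon_i-X_i^\top u|-|\epsilon_i|)$. We have
$$\mathbb E(|\epsilon-x|-|\epsilon|)=\int_0^{|x|}(2F-1)\ge c\min(x^2,|x|).$$
By the Paley–Zygmund inequality, there is $c_2\in(0,1]$ with $\mathbb E\ell(u)\ge c_2\|u\|_\Sigma^2$ whenever $\|u\|_\Sigma\le1$.

The increments of $\ell-\mathbb E\ell$ have sub-Gaussian norm at most $C\|u-u'\|_\Sigma/\sqrt m$. Let $0\in T\subset\{\|u\|_\Sigma\le t\}$ and $\zeta\sim\mathcal N(0,\Sigma)$. Talagrand's comparison inequality (Vershynin, 2018, Sections 8.5–8.6) gives, with probability at least $1-2e^{-x^2}$,
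$$\sup_T|\ell-\mathbb E\ell|\le Cm^{-1/2}\Big(\mathbb E\sup_T\zeta^\top u+xt\Big).\tag{5.2}$$

For the penalized pilot, put $\lambda_1=b\sqrt{L/m}$. Take $b^2r/(2K)\le t\le1$ and $T=\{\|u\|_\Sigma\le t,\ \lambda_1\|u\|_1\le t^2\}$. Let $\zeta_*$ consist of the $s$ entries of $\zeta$ of largest magnitude. Then $\zeta^\top u\le\|\zeta_*\|(\|u\|+\|u\|_1/\sqrt s)$ and $\mathbb E\|\zeta_*\|\le C\sqrt{sL}$. The first term in (5.2) is thus $O(t^2/b)$, and a choice $x=ct\sqrt m$ makes the whole bound at most $c_2t^2/3$.

On this event, for $u\in T$, the penalized objective at $\beta+u$ exceeds its value at $\beta$ by at least
$$c_2\|u\|_\Sigma^2+\lambda_1\|u\|_1-c_2t^2/3-2\lambda_1\sqrt s\,\|u\|.$$
The last term is $O(b^{3/2}rt)=o(t^2)$, so the expression is positive on the boundary of $T$. By convexity, every minimizer lies in $\beta+T$. Keeping the $s$ largest coordinates at most doubles the Euclidean error. Hence $\|\Delta\|_\Sigma\le2Kt$, which gives the first claim.

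For the constrained pilot, take $T=\{\|u\|_0\le2s,\ \|u\|_\Sigma\le t\}$. A union bound over supports gives $\mathbb E\sup_T\zeta^\top u\le Ct\sqrt{sL}$. By (5.2), with the required probability, $\ell(u)>0$ for all $u\in T$ with $\|u\|_\Sigma=t$. Convexity along rays completes the proof. □

**Lemma 4.** *For either pilot, the following hold w.h.p., with expectations conditional on $\mathcal D_1,\mathcal D_2$. We have $\|\Delta\|_\Sigma\le b^2r$, and $v=\mathbb E\varphi(\epsilon)^2$ satisfies $v=1/\mathcal I+o(1)$ and $|\widehat v-v-1/b|\le\omega$. With $Z=\varphi(\epsilon+X^\top\Delta)$ and $\mu=\mathbb EXZ$, for all $u$,*
$$|u^\top(\mu-\Sigma\Delta)|\le\omega r\|u\|_\Sigma,\qquad \mathbb E(ZX^\top u)^2\le(v+\omega)\|u\|_\Sigma^2,\qquad \|ZX^\top u\|_{\psi_2}\le Kb^2\|u\|_\Sigma.$$

*Proof.* Lemma 3 gives the bound on $\Delta$. Apply Chebyshev's inequality and the derivative bounds to the at most $b$ candidates. W.h.p., all empirical means of $\psi^2$ and $\psi'$ are within $\omega$ of $\mathbb E\psi(\epsilon)^2$ and $\mathbb E\psi'(\epsilon)$.

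Integration by parts gives $\mathbb E\psi'=\mathbb E\psi\psi_f$, so $\mathbb E(\psi^2-2\psi')=\mathbb E(\psi-\psi_f)^2-\mathcal I$. The splines are dense in the odd part of $L^2(f)$, so the selected $\psi$ satisfies $\mathbb E(\psi-\psi_f)^2=o(1)$. Thus $\mathbb E\psi^2$ and $\mathbb E\psi'$ both tend to $\mathcal I$. The claims about $v$ and $\widehat v$ follow, as does $|\mathbb E\varphi'(\epsilon)-1|\le\omega$.

The function $\varphi$ is odd, and it and its first two derivatives are bounded by $b^2$. Therefore
$$|\mathbb E\varphi(\epsilon+x)-x|\le\omega|x|+b^2x^2,\qquad \mathbb E\varphi(\epsilon+x)^2\le v+2b^4|x|.$$
Substitute $x=X^\top\Delta$ and use A1. □

In Lemmas 5 and 7, B1–B3 also hold. We work on the high-probability event where Lemma 4 applies and $\widetilde\Sigma$ has eigenvalues in $[1/(2K),2K]$. In case (a) we also require $\|\widetilde\Sigma-\Sigma\|\le\omega$. In case (b) we require
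$$\|\widetilde\Sigma-\Sigma\|_{\max}\le\gamma:=2b\sqrt{\log p/m},$$
which holds w.h.p. because Bernstein's inequality makes $\Sigma$ feasible. In that case $\gamma s\log p$ is negligible.

**Lemma 5.** *There is a $\sigma$-field $\mathcal G$, containing $\mathcal D_1,\mathcal D_2,\widetilde\Sigma$, such that on a high-probability event in $\mathcal G$,*
$$z(g_4)=\Delta+e+\xi,\qquad \|e\|\le Cr/b^2,\qquad \mathbb E\{\exp(u^\top\xi)\mid\mathcal G\}\le\exp(Cb^5\|u\|^2/n)\quad\text{for all }u,$$
*where $e$ is $\mathcal G$-measurable.*

*Proof.* In case (a), take $e=\widetilde\Sigma^{-1}\mu-\Delta$ and $\xi=\widetilde\Sigma^{-1}(g_4-\mu)$, and apply Lemma 4.

In case (b), include $(\epsilon_i,X_i^\top\Delta)_{i\in\mathcal D_4}$ in $\mathcal G$. Given $\mathcal G$, we have $g_4=\mu'+w$, where $w$ is centered Gaussian with covariance at most $b^4\Sigma/m$. The vector $\mu'$ is an i.i.d. average with mean $\mu$, lying on the line spanned by $\Sigma\Delta$. Hence $\mathbb E\|\mu'-\mu\|^2\le Cb^4/m\le\omega r^2$. W.h.p., therefore,
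$$g_4=\widetilde\Sigma\Delta+h_1+h_2+w,\qquad \|h_1\|\le\omega r,\qquad h_2=(\Sigma-\widetilde\Sigma)\Delta.$$
Here $\|h_2\|\le Cb^2r$ and $\|h_2\|_\infty\le C\gamma sb^4a\le a/2$.

The map $z$ is odd and $2K$-Lipschitz. Put $\chi(g)=g-\widetilde\Sigma z(g)$, which is also odd and Lipschitz. Optimality gives $\chi_j(g)\in a\,\partial|z_j(g)|$, so
$$\{z_j(g)-z_j(g')\}\{\chi_j(g)-\chi_j(g')\}\ge0.\tag{5.3}$$

First let $d=z(\widetilde\Sigma\Delta+x)-\Delta-z(x)$, for any $x$. Then $\widetilde\Sigma d=\chi(x)-\chi(\widetilde\Sigma\Delta+x)$. Using (5.3) outside $\operatorname{supp}\Delta$ gives $d^\top\widetilde\Sigma d\le2a\sqrt{2s}\|d\|$. Thus $\|d\|\le Cr/b^2$.

Next let $d=z(h_2+w)-z(w)$ and $T=\{j:|\chi_j(w)|>a/2\}$. Then
$$d^\top\widetilde\Sigma d=\sum_jd_j\{h_{2j}-\chi_j(h_2+w)+\chi_j(w)\}.$$
For $j\notin T$ we have $z_j(w)=0$, and the summand is at most $|d_j|(a/2-a+a/2)=0$. For $j\in T$ it is at most $d_jh_{2j}$, by (5.3). Hence $\|d\|\le2K\|(h_2)_T\|$. Each $\chi_j(w)$ is conditionally centered, with variance at most $Cb^5/n$ by the Gaussian Poincaré inequality. So $\mathbb P(j\in T\mid\mathcal G)\le Cb^9/L$, and $\mathbb E(\|d\|^2\mid\mathcal G)\le\omega r^2$.

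Removing $h_1$ changes $z$ by at most $\omega r$, and $\mathbb E\{z(w)\mid\mathcal G\}=0$. Consequently $e=\mathbb E\{z(g_4)\mid\mathcal G\}-\Delta$ has norm at most $Cr/b^2$. Gaussian concentration for Lipschitz functions gives the bound on $\xi$. □

The false positives of the screening step are dependent. The next lemma compares them with an independently sampled set.

**Lemma 6.** *Let $W\subset\{1,\dots,p\}$ be random, with $\mathbb P(T\subset W)\le\pi^{|T|}$ for all $T$. Let $R$ contain each index independently with probability $\rho\in(0,1)$. Every nonnegative, nondecreasing set function $\Phi$ satisfies*
$$\mathbb P\{\Phi(W)>3\mathbb E\Phi(R)\}\le C\pi\log p/\rho.$$

*Proof.* We use the theorem of Park and Pham (2024) in the following form. If $\mathcal F$ is an increasing family and $\mathbb P(R\in\mathcal F)<1/2$, there is a family $\mathcal T$ such that every member of $\mathcal F$ contains a member of $\mathcal T$, and
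$$\sum_{T\in\mathcal T}\rho_1^{|T|}\le\tfrac12,\qquad \rho_1=\rho/(C\log p).$$
By Markov's inequality, this applies to $\mathcal F=\{T:\Phi(T)>3\mathbb E\Phi(R)\}$. Necessarily $\emptyset\notin\mathcal T$. If $\pi\le\rho_1$, then $\mathbb P(W\in\mathcal F)\le\sum_{\mathcal T}\pi^{|T|}\le\pi/\rho_1$. Otherwise the claim is trivial. □

We combine Lemma 6 with two known bounds. For a symmetric $p\times p$ matrix $M$ with columns $M_j$, and a fixed set $S$,
$$\mathbb E\|M_{RR}\|\le C\Big(\|M\|_{\max}\log p+\sqrt{\rho\log p}\,\max_j\|M_j\|+\rho\|M\|\Big),\tag{5.4}$$
$$\mathbb E\|M_{SR}\|^2\le C\big(\rho\|M\|^2+|S|\,\|M\|_{\max}^2\log p\big).\tag{5.5}$$
The first follows from Theorem 1.1 of Tropp (2008). The second is the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) applied to $\sum_{j\in R}M_{Sj}M_{Sj}^\top$.

**Lemma 7.** *W.h.p. there is a set $S\supset\operatorname{supp}\beta\cup\operatorname{supp}\widetilde\beta$ such that:*

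1. *$\|\Delta_{A^c}\|\le Cr/b^2$;*
2. *the blocks meeting $S$ have total size at most $Cs$, and all other blocks have size less than $k=\lceil\sqrt L\rceil$;*
3. *$\operatorname{rank}\Pi\le Cs$;*
4. *$\|(\widetilde\Sigma-\Sigma)_{AA}\|\le\omega$.*

*Proof.* Condition on $\mathcal G$, and put
$$S=\operatorname{supp}\beta\cup\operatorname{supp}\widetilde\beta\cup\{j:|e_j|>a/2\},\qquad W=\{j:|\xi_j|>a/2\}.$$
Then $|S|\le Cs$ and $A\subset S\cup W$. Applying Lemma 5 to each of the $2^{|T|}$ signed sums of $(\xi_j)_{j\in T}$ gives
$$\mathbb P(T\subset W)\le(2e^{-cL/b^9})^{|T|}\le\pi^{|T|},\qquad \pi=\exp(-L^{3/4}).$$

(1) For $j\notin A$, we have $|\Delta_j|\le a+|e_j|+|\xi_j|$. Sum the squares over $\operatorname{supp}\Delta$. The contribution of $\xi$ has expectation at most $Csb^5/n\le\omega r^2$.

(2) The graph on $\{1,\dots,p\}$ has degree at most $\bar d=4K^2L^4$. A vertex outside $S$ whose block meets $S$ is reached from $S$ by a self-avoiding path with all later vertices in $W$. The expected number of such vertices is at most $|S|\sum_{l\ge1}(\bar d\pi)^l\le\omega s$.

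A block missing $S$ lies in $W$. There are at most $p\bar d^{2k}$ connected sets of size $k$, as one sees by traversing a spanning tree. The probability that $W$ contains one is at most $p(\bar d^2\pi)^k\le\exp(KL-L^{5/4}/2)\le\omega$.

(3) Obtain $M$ from $\widetilde\Sigma$ by setting to zero all entries above $L^{-2}$ in absolute value. The removed entries have absolute row sums at most $4K^2L^2$. Thus $\|M\|\le CL^2$, $\|M\|_{\max}\le L^{-2}$ and $\|M_j\|\le2K$. Lemma 6 and (5.4), with $\rho=L^{-6}$, give $\|M_{WW}\|\le C/L$ w.h.p.

Let $A'\subset W$ be the union of the blocks missing $S$. The matrix $H_{A'A'}$ equals $M_{A'A'}$ minus its block-diagonal part, so its norm is at most $2C/L$. By Cauchy interlacing, $\operatorname{rank}\Pi\le2|A\setminus A'|\le Cs$.

(4) Only case (b) needs proof. Take $M=\widetilde\Sigma-\Sigma$ and
$$\Phi(T)=\|M_{S\cup T,S\cup T}\|\le\|M_{SS}\|+2\|M_{ST}\|+\|M_{TT}\|.$$
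With $\rho=L^{-6}$, (5.4) and (5.5) give $\mathbb E\Phi(R)\le C(\gamma s\log p+L^{-2})\le\omega$. Apply Lemma 6. □

## 6 Proofs of Theorems

**Proof of Theorem 1.** Given the training data, the calibration scores and the test score are exchangeable. The test score is therefore at most $\widehat q$ with probability at least $\lceil(1-\alpha)(n_{\rm cal}+1)\rceil/(n_{\rm cal}+1)$. □

**Proof of Theorem 2.** Rescale the covariates so that $\Sigma_{jj}=1$. Then $\|\Sigma\|\le K^2$. Fix $\delta\in(0,1)$ and put $\vartheta^2=2(1-\delta)L/(n\mathcal I)$. We use the classical block prior. In each of $s$ disjoint groups of $J=\lfloor p/s\rfloor$ coordinates, independently place one entry $\pm\vartheta$, with uniform position and sign.

*Step 1: The posterior mean is small.* As $f$ is locally absolutely continuous and $\mathbb E\psi_f(\epsilon)=0$,
$$\log\frac{f(\epsilon)}{f(\epsilon+x)}=\int_0^x\psi_f(\epsilon+t)\,dt,\qquad \mathbb E\psi_f(\epsilon+t)=\int_0^t\mathbb E\{\psi_f(\epsilon+u)\psi_f(\epsilon)\}\,du.$$
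By A2, this log ratio has mean $\{\mathcal I/2+o(1)\}x^2$ as $x\to0$. Its mean and second moment are bounded by $Cx^2e^{C|x|}$ for all $x$.

Fix a group and reveal $\beta$ outside it. There remain $2J$ equally likely hypotheses $P_h$. Let $P_0$ be the law with no nonzero entry in the group. Take $x=\pm\vartheta X_{ij}$ and use A1. Under $P_h$, the variable $\log(dP_h/dP_0)$ has mean $\{1-\delta+o(1)\}L$ and variance $O(L)$. Hence any classifier with decision regions $B_h$ succeeds with probability at most
$$\frac1{2J}\sum_h\{e^{(1-\delta/2)L}P_0(B_h)+o(1)\}=o(1).$$

The largest posterior weight therefore has expectation $o(1)$. The squared norm of the group's posterior mean is at most $\vartheta^2$ times that weight. By Jensen's inequality, withholding the other groups cannot increase its expectation. Thus $\bar\beta=\mathbb E(\beta\mid\text{data})$ satisfies $\mathbb E\|\bar\beta\|^2=o(s\vartheta^2)$. The random signs give $\mathbb E\|\beta\|_\Sigma^2=s\vartheta^2$, so
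$$\mathbb E\|\beta-\bar\beta\|_\Sigma^2=\{1-o(1)\}s\vartheta^2.$$

*Step 2: From posterior variance to length.* Condition on the data, on $X_{n+1}$ and on any auxiliary randomness. Apply Lemma 2 to $V=X_{n+1}^\top\beta$ and average. Since $\mathbb E|V|^3\le Cr^3$, validity gives, for $n\ge1/f(q)$,
$$f(q)\,\mathbb E\{|\mathcal C(X_{n+1})|\wedge n\}-(1-\alpha)\ge\tau+\{1-o(1)\}|f'(q)|s\vartheta^2.$$
The average excess length is thus at least $\{1-o(1)\}\kappa s\vartheta^2$. Let $\delta\downarrow0$. □

**Proof of Theorem 3.** In Steps 1–4, condition on $\mathcal D_1,\dots,\mathcal D_4$ and $\widetilde\Sigma$, on the event of Lemmas 4 and 7. The eigenvalues of $D$ lie in $[1/(2K),2K]$, and $\|H\|\le4K$.

*Step 1: Removing the correlation between blocks.* Lemma 4 and parts 1 and 4 of Lemma 7 give $\|\mu_A-\widetilde\Sigma_{AA}\Delta_A\|\le Cr/b^2$. By part 3,
$$\mathbb E\|\Pi(\widetilde\Sigma_{AA})^{-1}(g_5-\mu)_A\|^2\le Csb^4/m\le\omega r^2.$$
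Hence, w.h.p.,
$$\|\Pi(z'-\Delta_A)\|\le Cr/b^2.\tag{6.1}$$
Also $\|H(\mathbf I-\Pi)\Delta_A\|\le L^{-1/2}\|\Delta\|\le\omega r$. Since $\widetilde\Sigma_{AA}=D+H$, we obtain
$$y=D^{1/2}\Delta_A+e_0+\zeta,\qquad \|e_0\|\le Cr/b^2,\qquad \zeta=D^{-1/2}(g_0-\mu)_A.$$

*Step 2: Noise within blocks.* Let $x\in\mathbb R^G$ be a unit vector. By Lemma 4 and part 4 of Lemma 7, $x^\top\zeta_G$ is an average of $N$ centered i.i.d. variables with variance at most $v+\omega$ and sub-Gaussian norm at most $Cb^2$. For $0\le\theta\le Cr$, their moment generating function is at most $1+\theta^2(v+\omega)/2+Cb^6\theta^3$. Chernoff's bound gives
$$\mathbb P(x^\top\zeta_G>t)\le\exp[-Nt^2/\{2(v+\omega)\}],\qquad 0\le t\le Cr.$$

Put $t_1^2=2\{v+1/(2b)\}L/N$. For a block missing $S$, use a $b^{-2}$-net of the unit sphere with at most $(3b^2)^k$ points. As $k\log(3b^2)=o(L/b)$,
$$\mathbb P(\|\zeta_G\|>t_1)\le(3b^2)^k\exp\Big\{-L(1-b^{-2})^2\frac{v+1/(2b)}{v+\omega}\Big\}\le e^{-L-cL/b}.$$
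Moreover $(\mathbb E\|\zeta_G\|^{2L})^{1/L}\le Ckb^4L/N$. Hölder's inequality and $pe^{-L}=s$ give
$$\sum_{G\cap S=\emptyset}\mathbb E\big[\|\zeta_G\|^2\mathbf 1\{\|\zeta_G\|>t_1\}\big]\le Ckb^4e^{-cL/b}r^2\le\omega r^2.$$
The blocks meeting $S$ satisfy $\sum\mathbb E\|\zeta_G\|^2\le Csb^4/N\le\omega r^2$. Absorb both of these parts of $\zeta$ into $e_0$. Then, w.h.p.,
$$y=D^{1/2}\Delta_A+e'+\zeta',\qquad \|e'\|\le Cr/b^2,$$
where $\zeta'_G=0$ on blocks meeting $S$ and $\|\zeta'_G\|\le t_1$ elsewhere.

*Step 3: Thresholding error.* Lemma 4 gives $t_*-t_1\ge ct_*/b$. We bound $\|D_G^{1/2}(d_G^\circ-\Delta_G)\|$ in three cases.

- If $G$ misses $S$, then $\Delta_G=0$, and the error vanishes unless $G$ is retained. Retention forces $\|e'_G\|\ge t_*-t_1$, so the error is at most $t_1+\|e'_G\|\le Cb\|e'_G\|$.
- If $G$ meets $S$ and is retained, the error is $\|e'_G\|$.
- If $G$ meets $S$ and is discarded, the error is at most $t_*+\|e'_G\|$. Such a block misses $\operatorname{supp}\widetilde\beta$, so the error vanishes unless it meets $\operatorname{supp}\beta$. At most $s$ blocks do.

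Therefore $\|d^\circ-\Delta_A\|_D\le\sqrt s\,t_*+Cr/b$.

*Step 4: Returning to the prediction norm.* The point $d^*=\Delta_A+\Pi(z'-\Delta_A)$ satisfies the constraint defining $\widehat d$. Projection is a contraction, so (6.1) gives, before any reset,
$$\|\widehat d-d^*\|_D\le\|d^\circ-d^*\|_D\le\sqrt s\,t_*+Cr/b.$$
The vector $x=\widehat d-d^*$ has $\Pi x=0$. Hence
$$x^\top\Sigma_{AA}x\le x^\top Dx+(L^{-1/2}+\omega)\|x\|^2\le(1+\omega)\|x\|_D^2.$$
Also $\|d^*-\Delta\|_\Sigma\le Cr/b^2$. It follows that $\|\widehat d\|\le Cb^2r$, so no reset occurs. Thus, w.h.p.,
$$\delta^2:=\|\widehat\beta-\beta\|_\Sigma^2\le\{2+o(1)\}\frac{sL}{N\mathcal I}.\tag{6.2}$$

*Step 5: Interval length.* Let $\Omega_0=\{\|\Delta\|_\Sigma\le c_0/2\}$. By Lemma 3, its complement contributes at most $2ne^{-cm}=o(r^2)$ to the capped length. The reset ensures $\delta\le\|\Delta\|_\Sigma+Cb^3r$. So $\delta\le c_0$ on $\Omega_0$, and integrating the tail in Lemma 3 gives $\mathbb E(\delta^4\mathbf 1_{\Omega_0})\le Cb^{12}r^4$.

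By the Cauchy–Schwarz inequality, an event of negligible probability contributes at most $\omega r^2$ to $\mathbb E(\delta^2\mathbf 1_{\Omega_0})$. This expectation therefore obeys the bound in (6.2). Both $\mathbb E(\delta^3\mathbf 1_{\Omega_0})$ and $1/n_{\rm cal}$ are $o(r^2)$, and $N\sim n-n_{\rm cal}$. Lemma 1 now gives the two statements about length. Finally, the symmetric difference is at most $2|X_{n+1}^\top(\widehat\beta-\beta)|+2|\widehat q-q|=O_p(r)$. □

**Proof of Theorem 4.** We use the constrained pilot of Lemma 3 and keep the score estimation and calibration steps. The remaining steps are replaced by mirror averaging (Juditsky et al., 2008) over a local net.

*Step 1: A local net.* Let $\|u\|_m^2=m^{-1}\sum_{\mathcal D_3}(X_i^\top u)^2$. Apply Bernstein's inequality on a net for each support. Since $sL=o(m)$, with probability at least $1-2e^{-cm}$,
$$\tfrac12\|u\|_\Sigma\le\|u\|_m\le2\|u\|_\Sigma\quad\text{for all $2s$-sparse }u.\tag{6.3}$$
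For each support of size $s$, choose a maximal $(r/b)$-separated set, in $\|\cdot\|_m$, among the vectors $\theta$ on that support with $\|\theta-\widetilde\beta\|_m\le2b^2r$. Let $\mathcal M$ collect the differences $\theta-\widetilde\beta$. A volume bound gives
$$\log|\mathcal M|\le s\{L+1+\log(5b^3)\}=\{1+o(1)\}sL.$$
Under (6.3), every $d\in\mathcal M$ has $\|d\|_\Sigma\le4b^2r$. If the event of Lemma 4 also holds, some $d^*\in\mathcal M$ has $\|d^*-\Delta\|_\Sigma\le2r/b$. Condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$, on these events.

*Step 2: Aggregation.* Index $\mathcal D_0$ by $1,\dots,N$, and put $Z_i=\varphi(R_i)$ and $\ell_i(d)=(Z_i-X_i^\top d)^2/(2\widehat v)$. Define probability weights on $\mathcal M$ and the estimator by
$$w_i(d)\propto\exp\Big\{-\sum_{j<i}\ell_j(d)\Big\},\qquad \bar d_i=\sum_dw_i(d)d,\qquad \widehat\beta=\widetilde\beta+\frac1N\sum_i\bar d_i.$$
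With $T_i(d)=\ell_i(\bar d_i)-\ell_i(d)$, telescoping the normalizing constants gives
$$\sum_i\{\ell_i(\bar d_i)-\ell_i(d^*)\}\le\log|\mathcal M|+\sum_i\log\sum_dw_i(d)e^{T_i(d)}.\tag{6.4}$$

Write $u=d-\bar d_i$. Then $2\widehat vT_i(d)=2(Z_i-X_i^\top\bar d_i)X_i^\top u-(X_i^\top u)^2$. Given the past, $T_i(d)$ has sub-exponential norm at most $Cb^2\|u\|_\Sigma\le\omega$. A second-order expansion and Lemma 4 yield
$$\mathbb E\{e^{T_i(d)}\mid\text{past}\}\le1+\frac{(\mu-\Sigma\bar d_i)^\top u}{\widehat v}-\frac{\widehat v-v-\omega}{2\widehat v^2}\|u\|_\Sigma^2.$$
The linear term averages to zero under $w_i$, and $\widehat v\ge v+\omega$. By Jensen's inequality, the last sum in (6.4) has nonpositive expectation.

For fixed $d$ in the convex hull of $\mathcal M$, Lemma 4 also gives
$$2\widehat v\,\mathbb E\{\ell_i(d)-\ell_i(d^*)\}=\|d-\Delta\|_\Sigma^2-\|d^*-\Delta\|_\Sigma^2+O(\omega r^2).$$
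By convexity,
$$\mathbb E\|\widehat\beta-\beta\|_\Sigma^2\le2\widehat v\log|\mathcal M|/N+o(r^2)\le\{2+o(1)\}sL/(N\mathcal I).$$
Step 5 of the preceding proof now applies, with (6.3) included in $\Omega_0$ and the bound $\delta\le\|\Delta\|_\Sigma+4b^2r$ in place of the reset. □

**Proof of Proposition 1.** (i) Fit $\mathcal C$ on the first $n$ observations. On the remaining ones, average
$$\min\{f(q)|\mathcal C(X_i)|,1\}-\mathbf 1\{Y_i\in\mathcal C(X_i)\}.$$
This average is within $O_p(n^{-1/2})=o_p(\nu)$ of its conditional mean $\bar\tau$, given the fit and, under $\mathsf P$, the vector $u$.

Under $\mathsf Q$, Lemma 2 with $V\sim\mathcal N(0,\nu)$ gives $\bar\tau-\tau\ge\{1-o(1)\}|f'(q)|\nu$. Under $\mathsf P$, Lemma 2 with constant $V$ gives $\bar\tau\ge\tau$, and the hypothesis gives $\mathbb E(\bar\tau-\tau)\le|f'(q)|\nu/30$. By Markov's inequality, $\bar\tau-\tau\le|f'(q)|\nu/3$ with probability at least $9/10$. The test compares the average with $\tau+|f'(q)|\nu/2$.

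(ii) Standardize $Y$. Given $u$, each observation is $\mathcal N(0,\mathbf I+B_u)$, where
$$B_u=\begin{pmatrix}-\theta uu^\top&\rho u\\ \rho u^\top&0\end{pmatrix},\qquad \theta=1-\frac1K,\qquad \rho^2=\frac{\nu}{K(1+\nu)}\le\frac{r^2}{24}.$$
For small symmetric $B,B'$, the likelihood ratios of $\mathcal N(0,\mathbf I+B)$ and $\mathcal N(0,\mathbf I+B')$ have inner product $\det(\mathbf I-BB')^{-1/2}$ under $\mathcal N(0,\mathbf I)$. Hermite expectations of degree $2k$ are homogeneous polynomials of degree $k$ in $B$, and those of odd degree vanish. The resulting coefficient identities therefore hold without smallness.

Let $u'$ be an independent copy of $u$, and put $x=u^\top u'$. The sum of squared $\mathsf P$-expectations of the orthonormal Hermite polynomials of degree $2k$ is then the expected coefficient of $z^k$ in
$$\Psi_x(z)=\det(\mathbf I-zB_uB_{u'})^{-n}=\{(1-z\rho^2x)^2-z\theta^2x^2\}^{-n}.$$
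These coefficients are nonnegative, as one sees by factoring out $(1-z\rho^2x)^{-2n}$. Put $J=s^2/n$. By the Cauchy–Schwarz inequality, it suffices to show that their expected sum over $1\le k\le J/2$ tends to zero.

The overlap $sx$ is an integer, with $\mathbb P(sx\ge j)\le(s^2/p)^j\le p^{-j/3}$. Zero overlap contributes nothing. If $sx=j\in[1,J]$, then $x=o(1)$ and
$$\Psi_x(1)\le\exp(4n\rho^2x+2nx^2)\le(e^2p^{1/6})^j.$$
These overlaps contribute at most $\sum_{j\ge1}(e^2p^{-1/6})^j=o(1)$. If $sx>J$, the truncated sum is at most $(4n)^{J/2}\Psi_x(1/(4n))\le4(4n)^{J/2}$. This event has probability at most $n^{-J}$, so it also contributes $o(1)$. □

## Bibliography

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics 10*(3), 647–671.

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *The Annals of Statistics 36*(6), 2577–2604.

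Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. In *Conference on Learning Theory*.

Das, S., B. Yaghooti, T. A. Kuffner, and S. N. Lahiri (2026). On optimal data splitting for split conformal prediction. arXiv:2606.31600.

Feng, O. Y., Y.-C. Kao, M. Xu, and R. J. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Guo, Y., S. Ghosh, H. Weng, and A. Maleki (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research 6*, 695–709.

Jin, J., C.-H. Zhang, and Q. Zhang (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research 15*, 2723–2772.

Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008). Learning by mirror averaging. *The Annals of Statistics 36*(5), 2183–2206.

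Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *Conference on Learning Theory*.

Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Le Bars, B. and P. Humbert (2025). On volume minimization in conformal regression. arXiv:2502.09985.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*(523), 1094–1111.

Lei, J. and L. Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society, Series B 76*(1), 71–96.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.

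Park, J. and H. T. Pham (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society 37*(1), 235–243.

Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*(2), 812–831.

Su, W. and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics 44*(3), 1038–1068.

Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique 346*, 1271–1274.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning 8*(1–2), 1–230.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*. doi:10.5705/ss.202025.0383.

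Yao, Y., L. He, and M. Gastpar (2025). Non-asymptotic analysis of efficiency in conformalized regression. arXiv:2510.07093.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*(3), 1401–1422.
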